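\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A short proof of the phase transition in the Jarzynski estimator\\ of free energy differences}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Jarzynski estimator built from $M$ independent work measurements changes behavior when $\log M$ is comparable to the size of the system. Su\'arez, Silbey and Oppenheim obtained its limiting average from variants of the random energy model for Gaussian work, for the sudden compression of an ideal gas, and for adiabatic volume changes in a dilute gas. We derive all three formulas from one elementary inequality. Suppose that $\langle e^{-sW}\rangle$ is finite on an open interval containing $[0,1]$, with the work $W$ in units of $k_BT$. Then, for every $M$, the average of the estimator exceeds the random energy model value by an amount between $0$ and $6\sigma$. Here $\sigma^2$ is the largest variance of the work when its distribution is reweighted by $e^{-sW}$, $0\le s\le1$. In the three examples $\sigma$ grows as the square root of the system size. The proof keeps only the smallest work value in a subsample. It treats both phases together, and involves no counting of energy levels and no limit theorem.
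\end{abstract}

\maketitle

\section{Introduction}

What can be learned about a large system depends on how many times an experiment can be repeated. The Jarzynski equality \cite{J97} is a clear instance. It expresses a free energy difference as an exponential average of nonequilibrium work, but that average is carried by rare realizations, and the number of repetitions needed to see them is exponential in the size of the system \cite{Gore,J06}. With fewer repetitions the estimate of the free energy is biased.

Palassini and Ritort \cite{PR} identified the onset of the bias with the freezing transition of Derrida's random energy model (REM) \cite{Derrida}. Su\'arez, Silbey and Oppenheim \cite{SSO} worked out the correspondence for Gaussian, binomial and gamma distributions of work. Their main result is the leading-order value of the average estimator, on both sides of the transition, when the logarithm of the number of measurements is proportional to the system size. They take the Gaussian and binomial cases from known solutions of the REM \cite{Derrida,OK}, and treat the gamma case by counting energy levels as in Ref.~\cite{MM}.

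The free energy of the REM has long been known rigorously \cite{OP}. The usual proof determines the number of levels in each energy window from its first two moments, and then applies Laplace's method or Varadhan's lemma \cite{MM,DW}. Jana and Rao \cite{JR} give a concise version for general distributions that obey a large deviation principle. This route yields an almost sure limit, and a further estimate is needed to pass to averages. The shortest proof known to us, for Gaussian levels, combines a convexity bound in one direction with a count of the levels beyond a single threshold in the other \cite{Tal}. Another method establishes the high-temperature phase first and reaches the frozen phase by convexity in the temperature \cite{BPP}. For finite systems, Chatterjee and Diaconis \cite{CD} located the sample size at which importance sampling becomes accurate, by exponential reweighting and Chebyshev's inequality. Chu and Raginsky \cite{CR} determined the Gaussian quenched free energy at finite size up to multiplicative constants.

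In this paper we show that the levels need not be counted. The bias cannot increase when measurements are added, so we may discard all but $k$ of them. Among these we keep only the one with the smallest work. For a suitable $k$ the resulting bound is already exact to leading order, even in the phase where exponentially many measurements contribute to the estimator. The only use of independence is to compute the probability that a run of measurements stays above a given value. The argument is the same for continuous and discrete work, and it gives an explicit error bound for every number of measurements.

The separate ingredients are known. Monotonicity in the number of measurements is due to Zuckerman and Woolf \cite{ZW} and is also recorded in Ref.~\cite{CR}; we prove it by averaging over subsets, as in Ref.~\cite{Burda}. Our lower bound is the standard convexity bound for the REM \cite{Tal,BPP}. The reweighting step is Cram\'er's change of measure \cite{DZ}, used at finite size in the manner of Ref.~\cite{CD}. The asymptotic relation between the best of $k$ samples and a reweighted distribution also appears in Ref.~\cite{Yang}. Our contribution is the use of a subsample minimum to obtain the exact leading order in both phases, and the resulting inequality. We have not found these in earlier work.

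Section~\ref{sec:JE} recalls the Jarzynski equality, and Section~\ref{sec:est} defines the estimator and the quantities that control it. Section~\ref{sec:PT} states the inequality and applies it to the three examples. Section~\ref{sec:disc} discusses its scope. The complete proof is in Appendix~\ref{app:proof}, and Appendix~\ref{app:REM} translates the result to the random energy models.

\section{The Jarzynski equality}\label{sec:JE}

A system is prepared in canonical equilibrium with Hamiltonian $H_0$ and is then driven by a fixed protocol that changes the Hamiltonian to $H_1$. We measure energies in units of $k_BT$, where $T$ is the initial temperature. The work $W$ done on the system is a random variable, and it satisfies \cite{J97}
\begin{equation}\label{eq:JE}
\Delta F=-\log\av{e^{-W}},
\end{equation}
where $\Delta F$ is the difference between the equilibrium free energies of $H_1$ and $H_0$ at temperature $T$. The arguments below concern only the distribution $P$ of $W$, so Eq.~(\ref{eq:JE}) can be read as the definition of $\Delta F$.

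\section{Estimating free energy differences from a finite sample}\label{sec:est}

Let $W_1,\dots,W_M$ be independent samples from $P$. The Jarzynski estimator is
\begin{equation}
\Delta F_M=-\log\left(\frac1M\sum_{m=1}^M e^{-W_m}\right).
\end{equation}
We write $\E$ for the expectation over the sample. The bias is $B_M=\E[\Delta F_M]-\Delta F$. Its value for a single measurement is $B_{\max}=\av W-\Delta F$, and $\tilde B_M=B_M/B_{\max}$ is the normalized bias.

We assume that $W$ is not constant and that
\begin{equation}\label{eq:psi}
\psi(s)=\log\av{e^{-sW}}
\end{equation}
is finite on an open interval containing $[0,1]$. Then $\psi$ is smooth on that interval. The estimator is integrable, since it lies between the smallest and the largest of the $W_m$.

For $0\le s\le1$ consider the reweighted distribution
\begin{equation}\label{eq:tilt}
P_s(dW)=e^{-sW-\psi(s)}\,P(dW).
\end{equation}
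Its variance is $\psi''(s)>0$. Its mean, and its relative entropy with respect to $P$, are
\begin{equation}\label{eq:uD}
u(s)=-\psi'(s),\qquad D(s)=-s\,u(s)-\psi(s).
\end{equation}
Since $D(0)=0$ and $D'(s)=s\psi''(s)$, the function $D$ is nonnegative and strictly increasing. The scale of the fluctuations is set by
\begin{equation}
\sigma^2=\max_{0\le s\le1}\psi''(s).
\end{equation}

\section{Phase transition in the average of the estimator}\label{sec:PT}

Put $M_c=e^{D(1)}$. For $M<M_c$, let $\theta\in[0,1)$ be the solution of $D(\theta)=\log M$. The random energy model value of the estimator is
\begin{equation}\label{eq:Phi}
\Phi_M=\begin{cases}
\Delta F, & M\ge M_c,\\
u(\theta)+\log M, & M<M_c.
\end{cases}
\end{equation}

\begin{theorem}
Let the work values be independent samples from a nonconstant distribution for which $\psi$ is finite on an open interval containing $[0,1]$. Then, for every $M\ge1$,
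\begin{equation}\label{eq:main}
\Phi_M\le\E[\Delta F_M]\le\Phi_M+6\sigma .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:proof}. Its central step is
\[
\E[\Delta F_M]\le\log k+\E\Big[\min_{m\le k}W_m\Big],\qquad 1\le k\le M.
\]
A subsample of about $e^{D(s)}$ measurements reaches work values near $u(s)$, so the right-hand side is near $D(s)+u(s)$. The best choice is the largest $s\le1$ that the sample allows. The transition occurs when this value reaches $s=1$, where $D(1)+u(1)=\Delta F$.

To take the scaling limit, suppose that $\psi=N\phi$, where $N$ is the system size and $\phi$ is fixed. Then $u$, $D$ and $\sigma^2$ are proportional to $N$, and $\Phi_M=Nf(N^{-1}\log M)$ for a fixed continuous function $f$. The theorem gives
\begin{equation}\label{eq:limit}
\frac{\E[\Delta F_M]}{N}=f\!\left(\frac{\log M}{N}\right)+O(N^{-1/2}),
\end{equation}
uniformly in $M$. In particular, the left-hand side tends to $f(r)$ whenever $N^{-1}\log M\to r$. The normalized bias is likewise within $6\sigma/B_{\max}=O(N^{-1/2})$ of $(\Phi_M-\Delta F)/B_{\max}$.

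For $1<M<M_c$, with $\log M$ treated as a continuous variable,
\[
\frac{d\Phi_M}{d\log M}=1-\frac1\theta,\qquad
\frac{d^2\Phi_M}{d(\log M)^2}=\frac1{\theta^3\psi''(\theta)}.
\]
At $M_c$ the first derivative is continuous and the second jumps to zero. The transition is therefore of second order. It remains to evaluate Eq.~(\ref{eq:Phi}) in the examples of Ref.~\cite{SSO}.

\subsection{Gaussian work distribution}

For Gaussian work of variance $\sigma^2$,
\[
\psi(s)=-s\av W+\tfrac12s^2\sigma^2,\qquad u(s)=\av W-s\sigma^2,\qquad D(s)=\tfrac12s^2\sigma^2.
\]
Hence $M_c=e^{\sigma^2/2}$, $\theta=\sqrt{2\log M}/\sigma$, and
\begin{equation}\label{eq:gauss}
\Phi_M=\begin{cases}
\av W-\tfrac12\sigma^2, & M\ge M_c,\\
\av W-\sigma\sqrt{2\log M}+\log M, & M<M_c.
\end{cases}
\end{equation}
Equation~(\ref{eq:limit}) applies to $W-\av W$ with $N=\sigma^2$. Since $B_{\max}=\sigma^2/2$, the normalized bias is within $12/\sigma$ of zero for $M\ge M_c$, and within $12/\sigma$ of $\big(1-\sqrt{\log M/\log M_c}\,\big)^2$ for $M<M_c$.

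\subsection{Sudden compression of an ideal gas}

A potential $\epsilon>0$ is switched on in one half of a box that contains $N$ independent particles. The work is $W=n\epsilon$, where $n$ is binomial with parameters $(N,1/2)$. Under $P_s$ the number $n$ is binomial with parameters $(N,q_s)$, where $q_s=1/(1+e^{s\epsilon})$. Therefore
\[
\psi(s)=N\log\frac{1+e^{-s\epsilon}}2,\qquad u(s)=N\epsilon q_s,\qquad D(s)=N\,[1-h_2(q_s)]\log2,
\]
with $h_2(q)=-q\log_2q-(1-q)\log_2(1-q)$, and $\sigma=\epsilon\sqrt N/2$.

Let $\gamma=\log M/(N\log2)$. For $\gamma<1$ define $\epsilon_c\ge0$ by
\begin{equation}\label{eq:epsc}
h_2\!\left(\frac1{1+e^{\epsilon_c}}\right)=1-\gamma,
\end{equation}
and for $\gamma\ge1$ put $\epsilon_c=\infty$. The condition $M<M_c$ is equivalent to $\epsilon>\epsilon_c$, and in that case $\theta=\epsilon_c/\epsilon$. Thus
\begin{equation}\label{eq:binom}
\Phi_M=\begin{cases}
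N\log\dfrac2{1+e^{-\epsilon}}, & \epsilon\le\epsilon_c,\\[2ex]
N\left[\gamma\log2+\dfrac{\epsilon}{1+e^{\epsilon_c}}\right], & \epsilon>\epsilon_c.
\end{cases}
\end{equation}
The average estimator exceeds this value by at most $3\epsilon\sqrt N$.

\subsection{Adiabatic volume change in a dilute gas}

The volume of a dilute gas of $N$ particles in $d$ dimensions is changed adiabatically and quasi-statically from $V_0$ to $V_1\ne V_0$. Put $K=Nd/2$ and $\alpha=(V_0/V_1)^{2/d}-1>-1$. The work is $W=\alpha X$, where $X$ has density $X^{K-1}e^{-X}/\Gamma(K)$ on $X>0$ \cite{CJ}. Then $\psi(s)=-K\log(1+s\alpha)$, which is finite on an open interval containing $[0,1]$ for either sign of $\alpha$. In terms of $x_s=-s\alpha/(1+s\alpha)$,
\[
u(s)=K\alpha(1+x_s),\qquad D(s)=K\,[x_s-\log(1+x_s)],\qquad
\sigma=\frac{|\alpha|\sqrt K}{\min(1,1+\alpha)}.
\]
The condition $M<M_c$ is equivalent to $N>N_c$, where
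\begin{equation}
N_c=\frac{2\log M}{d\,[\log(1+\alpha)-\alpha/(1+\alpha)]}.
\end{equation}
Consequently
\begin{equation}\label{eq:gamma}
\Phi_M=\begin{cases}
K\log(1+\alpha), & N\le N_c,\\
K\alpha(1+x)+\log M, & N>N_c,
\end{cases}
\end{equation}
where $x=x_\theta$ is the root of $x-\log(1+x)=K^{-1}\log M$ with $\alpha x\le0$. For fixed $\alpha$ and $d$ the error is $O(\sqrt N)$.

For compression ($\alpha>0$) the root is the negative one, and Eq.~(\ref{eq:gamma}) is the formula of Ref.~\cite{SSO}. For expansion ($\alpha<0$) the positive root must be used. The negative root would give a value above $\av W$, which the average estimator never exceeds.

\section{Discussion and conclusions}\label{sec:disc}

Equations~(\ref{eq:gauss}), (\ref{eq:binom}) and (\ref{eq:gamma}) are the three limiting formulas of Ref.~\cite{SSO}. As in that reference, the term ``unbiased phase'' refers to leading order in the system size. For $M\ge M_c$ the theorem says that $0\le B_M\le6\sigma$.

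The counting proofs show that a sample of size $M$ contains about $Me^{-D(s)}$ work values near $u(s)$. Here the same information comes from convexity: the full estimator is, on average, at least as good as one built from a subsample just large enough to contain one such value. This removes the concentration estimate for the number of levels, the sum over energy windows, and the passage from typical to average behavior.

The theorem does not require the work to be a sum of independent contributions. For any family of systems that satisfies its hypotheses and has $\sigma=o(N)$, it gives $\E[\Delta F_M]=\Phi_M+o(N)$ uniformly in $M$. This supplies a sufficient condition for the wider validity of the correspondence anticipated in Ref.~\cite{SSO}. For a sudden switch, $\sigma^2$ is the largest variance of $H_1-H_0$ in the canonical ensembles of the Hamiltonians $H_0+s(H_1-H_0)$, $0\le s\le1$. When $\sigma$ is of order $N$, as can happen at phase coexistence, the bound does not determine the leading order.

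We have not optimized the constant $6$. An error of order $\sigma$ is unavoidable in a bound valid for all $M$. Indeed, for Gaussian work $\E[\Delta F_2]\ge\E[\min(W_1,W_2)]=\av W-\sigma/\sqrt\pi$, so for $\sigma^2>2\log2$
\[
\E[\Delta F_2]-\Phi_2\ge\big(\sqrt{2\log2}-1/\sqrt\pi\big)\sigma-\log2 ,
\]
and the coefficient of $\sigma$ is positive. Finer finite-size corrections \cite{PR} and the limiting laws of the fluctuations \cite{BKL} are outside the scope of this argument.

\appendix

\section{Proof of the theorem}\label{app:proof}

For $M=1$ we have $\theta=0$ and $\E[\Delta F_1]=\av W=\Phi_1$. Assume $M\ge2$.

\emph{1. Lower bound.} For $0<s\le1$ we have $\big(\sum_me^{-W_m}\big)^s\le\sum_me^{-sW_m}$. Taking logarithms and applying Jensen's inequality gives
\begin{equation}\label{eq:L}
\E[\Delta F_M]\ge L(s)\equiv\log M-\frac{\log M+\psi(s)}s .
\end{equation}
Since $L'(s)=[\log M-D(s)]/s^2$, the maximum of $L$ on $(0,1]$ is $L(1)=\Delta F$ if $M\ge M_c$, and $L(\theta)=\log M+u(\theta)$ otherwise. Thus $\max L=\Phi_M$, which proves the lower bound.

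\emph{2. Passing to a subsample.} Let $1\le k\le M$. The mean of the $M$ numbers $e^{-W_m}$ is the average of their means over all subsets of size $k$. Convexity of $-\log$ therefore gives $\E[\Delta F_M]\le\E[\Delta F_k]$. Keeping only the largest term of the sum in $\Delta F_k$, we obtain
\begin{equation}\label{eq:sub}
\E[\Delta F_M]\le\log k+\E\Big[\min_{m\le k}W_m\Big].
\end{equation}

\emph{3. The smallest work in the subsample.} For $0<s\le1$ put
\[
\ell(s)=D(s)+3s\sigma,\qquad k=\lfloor e^{\ell(s)}\rfloor,\qquad a=u(s)+2\sigma,\qquad p=P(W\le a).
\]
By Chebyshev's inequality, the interval $|W-u(s)|\le2\sigma$ has probability at least $3/4$ under $P_s$. On this interval the density in Eq.~(\ref{eq:tilt}) is at most $e^{D(s)+2s\sigma}$. Hence $p\ge\frac34e^{-D(s)-2s\sigma}$. Using $k\ge\frac12e^{\ell(s)}$, $e^y\ge ey$ and $3e>8$, we get $kp\ge\frac38e^{s\sigma}\ge s\sigma$. Because $|u'|\le\sigma^2$, it follows that
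\begin{equation}\label{eq:gap}
\av W-a\le u(0)-u(s)\le s\sigma^2\le\sigma kp .
\end{equation}

The minimum of $W_1,\dots,W_k$ is at most $a$ unless the first $k-1$ values all exceed $a$, and in that event it is at most $W_k$. By independence and Eq.~(\ref{eq:gap}),
\begin{align}
\E\Big[\min_{m\le k}W_m\Big]&\le a+\big(\av W-a\big)(1-p)^{k-1}\nonumber\\
&\le a+\sigma\,kp(1-p)^{k-1}\le u(s)+3\sigma .\label{eq:min}
\end{align}
The last step holds because $kp(1-p)^{k-1}$ is a binomial probability.

\emph{4. Matching the bounds.} Take the largest $s\in[0,1]$ with $\ell(s)\le\log M$. It is positive, since $\ell$ is continuous and $\ell(0)=0<\log M$. Then $k\le M$, and Eqs.~(\ref{eq:sub}) and (\ref{eq:min}) give
\[
\E[\Delta F_M]\le\ell(s)+u(s)+3\sigma .
\]
Either $\ell(s)=\log M$, or $s=1$ and $L(s)$ does not depend on $M$. In both cases $\log M$ can be replaced by $\ell(s)$ in Eq.~(\ref{eq:L}), so by Eq.~(\ref{eq:uD})
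\[
L(s)=\ell(s)-\frac{\ell(s)+\psi(s)}s=\ell(s)+u(s)-3\sigma .
\]
Hence $\E[\Delta F_M]\le L(s)+6\sigma\le\Phi_M+6\sigma$. \hfill$\square$

\section{The random energy models}\label{app:REM}

Let $Z_M(\beta)=\sum_{m=1}^Me^{-\beta E_m}$, with independent, identically distributed levels $E_m$ and a fixed $\beta>0$. For any constant $c$, the choice $W_m=\beta(E_m+c)$ gives
\[
\E[\log Z_M(\beta)]=\beta c+\log M-\E[\Delta F_M].
\]
The three REM formulas used in Ref.~\cite{SSO} therefore follow from Section~\ref{sec:PT}.

For $M=2^K$ centered Gaussian levels of variance $K/2$, take $c=0$ and $\sigma^2=\beta^2K/2$ in Eq.~(\ref{eq:gauss}). With $\beta_c=2\sqrt{\log2}$,
\begin{equation}
\frac{\E[\log Z_M(\beta)]}K=O(K^{-1/2})+\begin{cases}
\log2+\beta^2/4, & \beta\le\beta_c,\\
\beta\sqrt{\log2}, & \beta>\beta_c.
\end{cases}
\end{equation}

For $M=2^{\xi K}$ levels distributed as $X-K$, with $X$ gamma of shape $K$ and $\xi>0$, take $c=K$ and $\alpha=\beta$ in Eq.~(\ref{eq:gamma}). Let $x_l$ be the negative root of $x-\log(1+x)=\xi\log2$, and let $\beta_c=-x_l/(1+x_l)$. Then
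\begin{equation}
\frac{\E[\log Z_M(\beta)]}K=O(K^{-1/2})+\begin{cases}
\xi\log2+\beta-\log(1+\beta), & \beta\le\beta_c,\\
-\beta x_l, & \beta>\beta_c.
\end{cases}
\end{equation}

For $M=2^{\gamma N}$ levels distributed as $n-N/2$, with $n$ binomial with parameters $(N,1/2)$, take $c=N/2$ and $\epsilon=\beta$ in Eq.~(\ref{eq:binom}). With $\beta_c=\epsilon_c$,
\begin{equation}
\frac{\E[\log Z_M(\beta)]}N=O(N^{-1/2})+\begin{cases}
\gamma\log2+\log\cosh(\beta/2), & \beta\le\beta_c,\\
(\beta/2)\tanh(\beta_c/2), & \beta>\beta_c.
\end{cases}
\end{equation}

\begin{thebibliography}{99}

\bibitem{J97} C. Jarzynski, Phys. Rev. Lett. \textbf{78}, 2690 (1997).

\bibitem{Gore} J. Gore, F. Ritort, and C. Bustamante, Proc. Natl. Acad. Sci. USA \textbf{100}, 12564 (2003).

\bibitem{J06} C. Jarzynski, Phys. Rev. E \textbf{73}, 046105 (2006).

\bibitem{PR} M. Palassini and F. Ritort, Phys. Rev. Lett. \textbf{107}, 060601 (2011); arXiv:1108.0605.

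\bibitem{Derrida} B. Derrida, Phys. Rev. Lett. \textbf{45}, 79 (1980); Phys. Rev. B \textbf{24}, 2613 (1981).

\bibitem{SSO} A. Su\'arez, R. Silbey, and I. Oppenheim, \emph{Phase transition in the Jarzynski estimator of free energy differences}, arXiv:1108.5783.

\bibitem{OK} K. Ogure and Y. Kabashima, J. Stat. Mech. (2009) P03010.

\bibitem{MM} M. M\'ezard and A. Montanari, \emph{Information, Physics, and Computation} (Oxford University Press, 2009), Chap.~5.

\bibitem{OP} E. Olivieri and P. Picco, Commun. Math. Phys. \textbf{96}, 125 (1984).

\bibitem{DW} T. C. Dorlas and J. R. Wedagedera, Int. J. Mod. Phys. B \textbf{15}, 1 (2001).

\bibitem{JR} N. K. Jana and B. V. Rao, \emph{Large deviations and random energy models}, arXiv:math/0612836.

\bibitem{Tal} M. Talagrand, \emph{Spin Glasses: A Challenge for Mathematicians} (Springer, 2003), Chap.~1.

\bibitem{BPP} E. Buffet, A. Patrick, and J. V. Pul\'e, J. Phys. A \textbf{26}, 1823 (1993).

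\bibitem{CD} S. Chatterjee and P. Diaconis, Ann. Appl. Probab. \textbf{28}, 1099 (2018), Theorems 1.1 and 3.1; arXiv:1511.01437.

\bibitem{CR} Y. Chu and M. Raginsky, \emph{Upper and lower bounds on expected soft maxima of Gaussian processes}, arXiv:2606.22611, Lemmas 6 and 8.

\bibitem{ZW} D. M. Zuckerman and T. B. Woolf, J. Stat. Phys. \textbf{114}, 1303 (2004); arXiv:physics/0208015.

\bibitem{Burda} Y. Burda, R. Grosse, and R. Salakhutdinov, \emph{Importance weighted autoencoders}, arXiv:1509.00519.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. (Springer, 1998), Sec.~2.2.

\bibitem{Yang} J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh, and A. Beirami, \emph{Asymptotics of language model alignment}, arXiv:2404.01730.

\bibitem{CJ} G. E. Crooks and C. Jarzynski, Phys. Rev. E \textbf{75}, 021116 (2007).

\bibitem{BKL} A. Bovier, I. Kurkova, and M. L\"owe, Ann. Probab. \textbf{30}, 605 (2002).

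\end{thebibliography}

\end{document}
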